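# The Computational Cost of Testing Granger Causality in Finite Hidden Markov Models, Assuming Sparse Noisy Parity Is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests of Granger non-causality that use one finite-valued trajectory and are valid for all hidden Markov models with $m$ states. The alternative is a Markov chain of fixed order, with transition probabilities bounded below, in which the source changes the transition probabilities of the target by $\theta$. With unlimited computation, $O(m^2\log m)$ observations detect any fixed alternative of this kind. We give a polynomial-time test, based on products of residuals, for which $m^{C/\theta}$ observations suffice. Our main result is that this exponent is optimal up to a constant factor, provided that sparse noisy parity is computationally hard. For every fixed alternative with sufficiently small $\theta$, no valid polynomial-time test using $m^{c/\theta}$ observations has power exceeding its level as $m\to\infty$. This holds even if the test knows the alternative and need only be valid for nulls that mix in $O(\log m)$ steps. The proof rests on an unconditional construction: a system without Granger causality can reproduce the alternative exactly from $O(\theta)$ shared random bits per time step.

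*Keywords:* Common Information; Computational Lower Bounds; Generalised Covariance Measure; Granger Causality; Hidden Markov Models.

## 1 Introduction

Whether one time series drives another is usually asked of a system that is only partly observed. Two spike trains may both respond to an unrecorded network state, and two economic indicators may depend on a regime that has to be inferred from their history. Given a source $X_t$, a target $Y_t$ and an adjustment series $Z_t$, observed for $t=1,\dots,K$, the hypothesis of Granger non-causality (Granger, 1969) is

$$
Y_{t+1}\perp\!\!\!\perp \bar X_t\mid \bar Y_t,\bar Z_t\qquad\text{for all }t, \tag{1.1}
$$

where a bar denotes the history from time 1.

Shi and Shah (2026) test (1.1) by regressing the target and the source on the conditioning history and averaging products of residuals. Besides dependence and stability conditions, they require the product of the two root mean squared regression errors to be $o_p(K^{-1/2})$. The user is therefore left with a learning problem. Is that problem an intrinsic part of testing, or only a feature of this test? The question matters most when accurate regressions exist but are expensive to compute. A test returns a single bit, and might be feasible where regression is not.

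We answer the question for finite hidden Markov models, the simplest nonlinear state-space models. Suppose that a test must be valid for all such models with $m\approx K^\gamma$ states, where $0<\gamma<1/4$. Consider Markov alternatives of fixed order, with transition probabilities bounded below and effect size $\theta$. We prove the following.

1. With unlimited computation, a residual-product test detects $\theta\ge CK^{-1/2}$.
2. In nearly linear time, a test of the same form detects $\theta\ge C\gamma$.
3. If sparse noisy parity is hard, no valid polynomial-time test has asymptotic power above its level against *any* fixed alternative with $0<\theta\le c\gamma$.

Under that assumption, a problem solvable at the parametric rate has no polynomial-time test that is both valid and consistent. Moreover, the residual product is optimal among polynomial-time tests, up to a constant factor in $\theta$, for each alternative separately.

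The first two statements follow from a finite-sample bound that needs no mixing or stationarity. The third is conditional, and is asymptotic in $m$ for a fixed alternative. All results concern finite alphabets.

### 1.1 Related work

Shah and Peters (2020) introduced the generalised covariance measure and proved that conditional independence given a continuous variable cannot be tested without restricting the null. Bodik and Pasche (2024) transfer this to time series, and Sutherland (2026) studies pointwise versions. These obstructions are information-theoretic. Ours arises in a finite-dimensional model in which a powerful valid test exists. For fully observed finite Markov chains of known order, Kontoyiannis and Skoularidou (2016) give a test based on directed information. Our use of a reduction to limit efficient tests follows Berthet and Rigollet (2013).

Noisy parities have long been embedded in automata and hidden Markov models to show that learning is hard (Kearns et al., 1994; Mossel and Roch, 2006). The closest results concern forecasting. Sharan et al. (2018) show that a window of length $L$ forecasts an $m$-state model with average Kullback–Leibler error at most $(\log m)/L$. Their computational lower bound matches for large alphabets, but loses a growing factor in the exponent for small ones. For fixed alphabets, Han, Jiang and Wu (2024) obtain polynomial-time risk $O(\log m/\log K)$, and a conditional lower bound smaller by a factor $\log\log K$.

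Hardness of forecasting does not by itself imply hardness of testing. We need hard instances that satisfy (1.1) exactly and yet imitate an arbitrary prescribed alternative. Their construction is the main new ingredient. It is a causal analogue of generating a joint law from common information (Wyner, 1975; Cuff, 2013; Kumar, Li and El Gamal, 2014).

Several other devices are borrowed. We use intertwining of Markov kernels (Rogers and Pitman, 1981) and reduce shared randomness by subsampling (Newman, 1991). We evaluate a local generator with an automaton (Daniely and Vardi, 2021) and embed data by rejection sampling (Hopper, Langford and von Ahn, 2002). The upper bounds combine the generalised covariance measure with sequential fitting (van der Laan and Lendle, 2014) and standard coding arguments (Ziv and Lempel, 1978; Han, Jiang and Wu, 2024).

### 1.2 Notation

Write $V_t=(X_t,Y_t,Z_t)$, $W_t=(Y_t,Z_t)$ and $v_s^t=(v_s,\dots,v_t)$. The alphabet $\mathcal V=\mathcal X\times\mathcal Y\times\mathcal Z$ is finite, with $|\mathcal X|,|\mathcal Y|\ge2$. Taking $|\mathcal Z|=1$ gives the bivariate problem.

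Let $\mathcal M_m$ be the class of laws generated by a hidden state $S_t\in\{1,\dots,m\}$, with any initial distribution and a time-homogeneous kernel

$$
\Pr(V_t=v,\ S_t=s'\mid S_{t-1}=s,\ \text{all earlier variables})=\Phi(v,s'\mid s).
$$

The null $\mathcal N_m$ consists of the members of $\mathcal M_m$ that satisfy (1.1).

Fix $\ell\ge1$ and $\epsilon>0$. Let $\mathcal Q$ be the class of time-homogeneous Markov chains of order $\ell$ with all transition probabilities at least $\epsilon$, started from fixed values $V_{1-\ell}^0$. For $Q\in\mathcal Q$, factorise the transition probability as

$$
q_Y(y_t\mid v_{t-\ell}^{t-1})\;q_Z(z_t\mid v_{t-\ell}^{t-1},y_t)\;q_X(x_t\mid v_{t-\ell}^{t-1},w_t).
$$

The effect size is

$$
\theta=\theta(Q)=\max_{x,x',w,y}\{q_Y(y\mid x,w)-q_Y(y\mid x',w)\},
$$

where $x,x'$ and $w$ are strings of length $\ell$. Thus $Q$ satisfies (1.1) exactly when $\theta=0$. All other interactions among the three series may be strong.

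Fix a level $\alpha\in(0,1/2)$. Positive constants $c,C,\theta_0$ depend only on the alphabets, $\ell$, $\epsilon$, $\alpha$ and, where it is used, the constants in Assumption 3.3. Constants $c_Q,C_Q$ may also depend on $Q$.

## 2 Method

### 2.1 A residual-product statistic

A *forecaster* is a strictly positive law $\hat P$ for $V_1^K$, used through its conditional probabilities. Suppose we know a number $R$ such that

$$
\sup_{P\in\mathcal M_m}\mathrm{KL}(P\,\|\,\hat P)\le R, \tag{2.1}
$$

where the divergence is between laws of $V_1^K$.

Cut the series into $J=\lfloor K/(\ell+1)\rfloor$ windows of length $\ell+1$. Let $e_i$ be the point mass at the contents of window $i$, and let $\hat p_i$ be its forecast distribution given the earlier windows.

For a signed measure $p$ on windows, let $p(x,w)$ be the mass of the event that the first $\ell$ observations equal $(x,w)$. Let $p(x,w,y)$ be the mass of the event that, in addition, the last target value is $y$. Let $\mathcal K$ be the set of contrasts $\kappa=(x,x',w,y)$ with $x\ne x'$, and define

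$$
B_\kappa(p)=p(x,w,y)\,p(x',w)-p(x',w,y)\,p(x,w),\qquad
T_\kappa=-\frac1J\sum_{i=1}^J B_\kappa(e_i-\hat p_i).
$$

Each $T_\kappa$ is a difference of two averages of residual products. We reject (1.1) when

$$
\max_{\kappa\in\mathcal K}T_\kappa>\frac{\Delta}{\alpha},\qquad \Delta=2\sqrt{\frac{|\mathcal K|}{J}}+\frac RJ. \tag{2.2}
$$

### 2.2 Two forecasters

The *mixture forecaster* averages over a grid of hidden Markov models. Put $G=Km|\mathcal V|$. Take every array indexed by $(s,v,s')$ with entries in $\{0,\dots,G\}$ and no zero row. Normalise each row $s$ to obtain a kernel, start it from a uniform state, and average the resulting laws. Direct evaluation takes time exponential in $m$.

The *counting forecaster* cuts the series into words of length

$$
L_0=\max\{1,\lfloor \log K/(2\log|\mathcal V|)\rfloor\}.
$$

It gives each possible next word a probability proportional to one plus its number of earlier occurrences. With prefix counts stored in a tree, the resulting test takes $O(K\log K)$ arithmetic operations.

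## 3 Theory

### 3.1 Size and power

**Theorem 3.1 (Size and power).** *Let $m\ge|\mathcal V|^\ell$ and $K\ge \ell+1$, and suppose that (2.1) holds. The test (2.2) has level $\alpha$ over $\mathcal N_m$. Its power is at least $1-\alpha$ against every $Q\in\mathcal Q$ with*

$$
\theta(Q)\ge C\,(K^{-1/2}+R/K).
$$

*One may take $R=Cm^2\log(Km)$ for the mixture forecaster and $R=CK\log m/\log K$ for the counting forecaster.*

The counting test therefore succeeds once $K\ge m^{C/\theta}$. The residual product has a signal of order $\theta$ and a bias of the order of the squared forecast error. Comparing logarithmic losses, as transfer entropy methods do, would set a signal of order $\theta^2$ against the same allowance $R/K$.

The term $K^{-1/2}$ cannot be improved. Replacing $q_Y(y\mid x,w)$ by $q_Y(y\mid o,w)$, for a fixed string $o$, gives a member of $\mathcal N_m$ within divergence $CK\theta^2$ of $Q$.

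### 3.2 Nulls that imitate an alternative

The lower bounds use only well-behaved nulls. Define the mixing coefficient

$$
\beta(t)=\sup_s\mathbb E\,\big\|P(V_{s+t}^\infty\in\cdot\mid \bar V_s)-P(V_{s+t}^\infty\in\cdot)\big\|_{\mathrm{TV}}.
$$

For $b>0$, let $\mathcal N_m(b)$ consist of those $P\in\mathcal N_m$ such that

$$
P(V_t=v\mid\bar V_{t-1})\ge b,\qquad \beta(t)\le 2\exp(-bt/\log m)\qquad\text{for all }t,v.
$$

Our first lower bound needs no computational assumption.

**Theorem 3.2 (Imitation on long windows).** *There are $c,\theta_0>0$ with the following property. For every $Q\in\mathcal Q$ with $0<\theta\le\theta_0$ there is $b>0$ such that, for all sufficiently large $m$, some $P\in\mathcal N_m(b)$ satisfies*

$$
\limsup_{t\to\infty}\big\|P(V_{t+1}^{t+L}\in\cdot)-Q(V_{t+1}^{t+L}\in\cdot)\big\|_{\mathrm{TV}}\le m^{-c/\theta}
\qquad\text{for all }L\le \frac{c\log m}{\theta}.
$$

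The idea is clearest when $(X_t,Y_{t+1})$ are independent pairs of symmetric signs with correlation $\theta$. The density of $n$ pairs, relative to the uniform law, is

$$
\prod_{t\le n}(1+\theta x_ty_{t+1})=1+\sum_{s\le n}\theta x_sy_{s+1}\prod_{t<s}(1+\theta x_ty_{t+1}).
$$

Let the two series share one random time $s$ and one random sign. The target leans towards the sign at time $s+1$. The source leans towards it at time $s$, by an amount proportional to the product over $t<s$, which it has already observed. If $n\theta$ is small, averaging over the time and the sign gives exactly this density, although the target never sees the source.

Appendix B extends the construction to every $Q\in\mathcal Q$ with small $\theta$, using ten shared bits for each block of about $c/\theta$ steps. Exactness matters, since an error of a fixed power of $1/m$ could be visible in $m^{c/\theta}$ observations. Appendix C then computes the shared bits from the past of $Y$, so that (1.1) holds.

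### 3.3 Polynomial-time tests

Call a sequence of tests or forecasters *efficient* if it is computed by Boolean circuits of size polynomial in $m$ and $K$. Tests may be randomised, and forecasters output their next-symbol probabilities. The circuits and the degree of the polynomial may depend on $Q$. All polynomial-time algorithms are covered.

**Assumption 3.3 (Sparse noisy parity).** *There are $\nu\in(0,1/2)$ and $k_0$ such that the following holds for every fixed $k\ge k_0$ and $\eta\in(0,1/2)$. Draw a uniform secret in $\{0,1\}^D$ and $\lfloor D^{\nu k}\rfloor$ independent uniform $k$-tuples of distinct coordinates. In one experiment, label each tuple by the parity of the secret on it, flipped independently with probability $\eta$. In a second, label the tuples by independent fair coins. For every sequence of circuits of size polynomial in $D$, the acceptance probabilities in the two experiments differ by at most $1/3$ for all large $D$.*

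This is a standard type of assumption in cryptography and average-case complexity (Feige, 2002; Alekhnovich, 2003; Applebaum, Barak and Wigderson, 2010). Known polynomial-time methods need about $D^{k/2}$ tuples (Allen, O'Donnell and Witmer, 2015). Corresponding lower bounds hold for statistical query algorithms and sum-of-squares refutations (Feldman, Perkins and Vempala, 2018; Kothari et al., 2017). We need only some $\nu>0$.

**Theorem 3.4 (No efficient test has power).** *Under Assumption 3.3, there are $c,\theta_0>0$ with the following property. For every $Q\in\mathcal Q$ with $0<\theta\le\theta_0$ there is $b>0$ such that, whenever $m\to\infty$ with $K\le m^{c/\theta}$, every efficient sequence of tests satisfies*

$$
Q(\text{reject})\le\sup_{P\in\mathcal N_m(b)}P(\text{reject})+o(1).
$$

Together, Theorems 3.1 and 3.4 show that efficient testing needs $m^{\Theta(1/\theta)}$ observations for each such alternative. Without a restriction on computation, $O(m^2\log m)$ suffice. The same conclusion can be stated as a detection boundary.

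**Corollary 3.5 (Detection boundaries).** *Fix $\gamma\in(0,1/4)$, put $m=\lceil K^\gamma\rceil$, and consider tests of level $\alpha$ over $\mathcal N_m$.*

*(i) For large $K$, the mixture test has power at least $1-\alpha$ against all $Q\in\mathcal Q$ with $\theta\ge CK^{-1/2}$.*

*(ii) For large $K$, the counting test has power at least $1-\alpha$ against all $Q\in\mathcal Q$ with $\theta\ge C\gamma$.*

*(iii) Under Assumption 3.3, every efficient test has power at most $\alpha+o(1)$ against each fixed $Q\in\mathcal Q$ with $0<\theta\le c\gamma$.*

Since an accurate forecaster yields a test, we also obtain a lower bound for forecasting.

**Corollary 3.6 (Efficient forecasting).** *Under Assumption 3.3, with $\gamma$ and $m$ as above, every efficient forecaster satisfies*

$$
\liminf_{K\to\infty}\ \sup_{P\in\mathcal M_m}K^{-1}\,\mathrm{KL}(P\,\|\,\hat P)\ge c\gamma .
$$

The rate $\log m/\log K$ is thus optimal in this regime, already on four letters, with no loss of a factor $\log\log K$. The risk here is averaged over time, whereas Han, Jiang and Wu (2024) study the last step of a stationary series under a different hardness assumption.

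**Remark 3.7.** The cost comes from the state being hidden. For Markov chains with at most $m$ observed contexts, counting within each context gives $R=O(m\log K)$. The proof of Theorem 3.1 then gives an efficient test at the parametric rate for that smaller null, with $m$ as in Corollary 3.5.

## Appendix A. Proof of Theorem 3.1

### A.1 The statistic

Let $P\in\mathcal M_m$, and let $p_i$ be the true conditional law of window $i$ given the earlier windows. The form $B_\kappa$ is quadratic, and $B_\kappa(e_i)=0$ because $x\ne x'$. Hence

$$
\mathbb E[-B_\kappa(e_i-\hat p_i)\mid\text{earlier windows}]=B_\kappa(p_i)-B_\kappa(p_i-\hat p_i).
$$

By Pinsker's inequality,

$$
|B_\kappa(p_i-\hat p_i)|\le2\|p_i-\hat p_i\|_{\mathrm{TV}}^2\le \mathrm{KL}(p_i\,\|\,\hat p_i).
$$

By the chain rule, the expectations of these divergences sum to at most $R$. Since $|B_\kappa(e_i-\hat p_i)|\le2$, the martingale part of $T_\kappa$ has second moment at most $4/J$. Therefore

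$$
\mathbb E\max_\kappa\Big|T_\kappa-\frac1J\sum_iB_\kappa(p_i)\Big|\le\Delta. \tag{A.1}
$$

Under (1.1), $B_\kappa(p_i)=0$ for all $i$ and $\kappa$, so Markov's inequality gives the level.

Now let $Q\in\mathcal Q$, which belongs to $\mathcal M_m$ because $m\ge|\mathcal V|^\ell$. For a contrast attaining $\theta$,

$$
B_\kappa(p_i)=p_i(x,w)\,p_i(x',w)\,\theta\ge\epsilon^{2\ell}\theta .
$$

If $\epsilon^{2\ell}\theta>2\Delta/\alpha$, then (A.1) and Markov's inequality give power at least $1-\alpha$.

### A.2 The forecasters

Given a kernel $\Phi$, normalise the rows of the array $\lceil G\Phi\rceil$ to obtain a grid kernel $\tilde\Phi$. The row sums are at most $G+m|\mathcal V|=G(1+1/K)$, so $\Phi\le(1+1/K)\tilde\Phi$. The uniform initial state costs a further factor of at most $m$. For the mixture forecaster this gives, pointwise,

$$
\log(P/\hat P)\le 1+\log m+m^2|\mathcal V|\log(G+1)\le Cm^2\log(Km).
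$$

For the counting forecaster, let $\bar P$ be the law of one word when the hidden state starts from the uniform distribution. Given any past, the probability of the next word is at most $m$ times its $\bar P$-probability. On $n$ words, the add-one rule assigns every sequence at least $(n+1)^{-|\mathcal V|^{L_0}}$ times its probability under any i.i.d. law on words. Completing the last word can only increase the divergence. Thus

$$
\mathrm{KL}(P\,\|\,\hat P)\le\lceil K/L_0\rceil\log m+|\mathcal V|^{L_0}\log(K+1)\le CK\frac{\log m}{\log K}. \qquad\square
$$

## Appendix B. Exact imitation from few shared bits

### B.1 Target rules

Consider times $1,\dots,n$, preceded by $v^-=(x^-,w^-)=v_{1-\ell}^0$. Write $x^+$ for the last $\ell$ source values of this stretch. The target will keep a private memory in $\mathcal H=\mathcal X^\ell$, equal to $h$ before the stretch and $h'$ after it.

A *target rule* is a function

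$$
A(w_1^n,h')=\Big\{\prod_{t=1}^na_t(y_t\mid w_1^{t-1})\Big\}\,a_{n+1}(h'\mid w_1^n),
$$

where the $a_t$ are strictly positive conditional probabilities.

A positive function $A$ is a target rule exactly when its sum over $(y_{t+1}^n,h')$ depends only on $(w_1^{t-1},y_t)$ for $1\le t\le n$, and equals one for $t=0$. Indeed, the $a_t$ are then ratios of consecutive sums. These conditions are affine. Hence any affine combination of target rules that is everywhere positive is again a target rule.

**Proposition B.1.** *There are $C,\theta_0>0$ such that, for every $Q\in\mathcal Q$ with $0<\theta\le\theta_0$, one can find integers $N\ge\ell$ and $r_0\le C\theta N$, a probability kernel $\Lambda(h\mid x)\ge1/(2|\mathcal H|)$ on $\mathcal H$, and strictly positive probability kernels*

$$
M_u(v_1^N,h'\mid v^-,h),\qquad u\in\{0,1\}^{r_0},
$$

*with the following properties.*

*(a) $M_u$ is the product of a target rule determined by $(u,w^-,h)$ and of conditional probabilities for $(x_t,z_t)$ given $(u,v^-,v_1^{t-1},y_t)$, $1\le t\le N$.*

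*(b) For all arguments,*

$$
2^{-r_0}\sum_{u,h}\Lambda(h\mid x^-)\,M_u(v_1^N,h'\mid v^-,h)=Q(v_1^N\mid v^-)\,\Lambda(h'\mid x^+). \tag{B.1}
$$

We call $u$ the *seed*, and one use of $M_u$ a *round*. If the initial memory has law $\Lambda(\cdot\mid x^-)$ and the rounds receive independent uniform seeds, then iterating (B.1) shows that the observations have law $Q$. The rest of this appendix proves the proposition.

### B.2 A decomposition of the alternative

We first treat a *block* of length $n\ge\ell$. Fix $o\in\mathcal H$ and a small $\delta\in(0,1/2)$. Define

$$
\Lambda(h\mid x)=\frac{1-\delta}{|\mathcal H|}+\delta\,\mathbf 1\{h=x\},\qquad
f_t=\frac{q_Y(y_t\mid v_{t-\ell}^{t-1})}{q_Y(y_t\mid o,w_{t-\ell}^{t-1})},\qquad \rho_s=\prod_{t=1}^sf_t,
$$

and the reference rule

$$
A_*=|\mathcal H|^{-1}\prod_{t=1}^nq_Y(y_t\mid o,w_{t-\ell}^{t-1}).
$$

For $0\le s\le n$ and $a\in\mathcal H$, let $\mathbb E_{s,a}$ average over $x_{s+1}^n$ drawn from $q_X$, with $w$ held fixed and $x_{s-\ell+1}^s=a$. Put

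$$
A_{s,a}=A_*\,\mathbb E_{s,a}\Big[|\mathcal H|\Lambda(h'\mid x^+)\prod_{t>s}f_t\Big],\qquad
\bar A_s=\frac1{|\mathcal H|}\sum_aA_{s,a},\qquad \Gamma_{s,a}=A_{s,a}-\bar A_s .
$$

Each $A_{s,a}$ is a target rule, as one sees by summing out the variables in reverse time order. It describes a target that uses $o$ in place of the source up to time $s$, and then simulates a private copy of the source starting from $a$. It does not involve the actual source values.

Let $\mathcal I=\{1,\dots,n\}\times\mathcal H$. For $\iota=(s,a)\in\mathcal I$, let $\xi_\iota$ be $\mathbf 1\{x_{s-\ell+1}^s=a\}$ minus its average over $x_s\sim q_X(\cdot\mid v_{s-\ell}^{s-1},w_s)$. Then $|\xi_\iota|\le1$ and $\sum_a\xi_{s,a}=0$.

The factor $\rho_s$ does not involve $x_s$. Averaging $\rho_sA_{s,x_{s-\ell+1}^s}$ over $x_s\sim q_X$ therefore gives $\rho_{s-1}A_{s-1,x_{s-\ell}^{s-1}}$. The difference between these two quantities is $\rho_s\sum_a\xi_{s,a}\Gamma_{s,a}$.

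Let $\Pi$ be the product of the factors $q_Z$ and $q_X$ over the block. Then $Q(v_1^n\mid v^-)\Lambda(h'\mid x^+)=\Pi\rho_nA_{n,x^+}$, and telescoping yields

$$
Q(v_1^n\mid v^-)\,\Lambda(h'\mid x^+)=\Pi\Big\{\bar A_0+\Gamma_{0,x^-}+\sum_{\iota=(s,a)\in\mathcal I}\rho_s\xi_\iota\Gamma_\iota\Big\}. \tag{B.2}
$$

We next bound the terms. We have $|f_t-1|\le\theta/\epsilon$ and $\big||\mathcal H|\Lambda-1\big|\le\delta|\mathcal H|$. If $n\theta$ and $\delta$ are small enough, every product of a subset of these $n+1$ factors lies in $[7/8,9/8]$. So do $\rho_s$ and $\bar A_s/A_*$.

Since $q_X\ge\epsilon$, two source chains started from $a$ and $a'$ at time $s$ can be coupled to merge with probability at least $\epsilon^\ell$ in every $\ell$ steps. Their last $\ell$ values then differ at time $t$ with probability at most $C\lambda^{t-s}$, where $\lambda<1$ depends only on $\epsilon$ and $\ell$. A discrepancy in one $f_t$ changes the product by at most $C\theta$, and a discrepancy in $\Lambda$ changes it by at most $C\delta$. Hence

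$$
|\Gamma_{s,a}|\le C_0(\theta+\delta\lambda^{n-s})A_*
$$

for a constant $C_0$.

Take $\delta=16C_0\theta$, $C_1=C_0(1+16C_0)$ and $n=\lfloor c_1/\theta\rfloor$. Choosing first $c_1$ and then $\theta_0$ small ensures all the preceding conditions, together with

$$
|\Gamma_{0,h}|/\delta\le A_*/8,\qquad |\Gamma_\iota|\le C_1\theta A_*,\qquad 18C_1\theta|\mathcal I|\le 1/2. \tag{B.3}
$$

### B.3 Generating one block

Suppose we are given a memory $h$, an index $\iota=(s,a)$, a sign $\sigma\in\{-1,1\}$, and a probability vector $\pi$ on $\mathcal I$ with entries at least $1/(2|\mathcal I|)$. Generate the block as follows.

- The target and its new memory follow the rule
$$
\bar A_0+\Gamma_{0,h}/\delta+\sigma\Gamma_\iota/(8C_1\theta).
$$
- The adjustment series follows $q_Z$.
- The source follows $q_X$, except that its probabilities at time $s$ are multiplied by
$$
1+8C_1\theta\,\sigma\rho_s\xi_\iota/\pi(\iota).
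$$

The first expression is an affine combination of target rules, and is at least $5A_*/8$ by (B.3). It is therefore a target rule. It involves neither $\pi$ nor the source values. The source multiplier depends only on observations up to time $s$, has mean one under $q_X$, and lies in $[1/2,3/2]$. So the mechanism is well defined and strictly positive.

After averaging over a fair sign, the law of $(v_1^n,h')$ is

$$
\Pi\,\big\{\bar A_0+\Gamma_{0,h}/\delta+\rho_s\xi_\iota\Gamma_\iota/\pi(\iota)\big\}. \tag{B.4}
$$

By (B.3), the expression in braces lies between $A_*/2$ and $3A_*/2$.

Since $\sum_h\Gamma_{0,h}=0$, we have $\sum_h\Lambda(h\mid x^-)\Gamma_{0,h}/\delta=\Gamma_{0,x^-}$. No term of (B.4) contains both $h$ and $\iota$. Consequently, (B.4) averages to (B.2) under *any* joint law of $(h,\iota)$ whose marginals are $\Lambda(\cdot\mid x^-)$ and $\pi$.

### B.4 Sharing randomness across blocks

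A fresh uniform index would cost about $\log(1/\theta)$ bits per block. The following lemma reduces this to a constant.

**Lemma B.2.** *Let $I=|\mathcal I|$ and $j=\lceil\log_2I\rceil$. There are maps $\iota_1,\dots,\iota_j:\{0,1\}^{9j}\to\mathcal I$ such that*

$$
\sum_{i\in\{0,1\}^{9j}}\Big\{\prod_{p'<p}g_{p'}(\iota_{p'}(i))\Big\}\Big[\mathbf 1\{\iota_p(i)=\iota\}-\frac1{2I}\Big]\ge0
$$

*for all $p\le j$, all $\iota\in\mathcal I$ and all functions $g_{p'}:\mathcal I\to[1/2,3/2]$.*

*Proof.* By multilinearity it suffices to consider functions with values in $\{1/2,3/2\}$. This leaves at most $jI2^{jI}\le e^{2jI}$ inequalities.

Choose all values $\iota_p(i)$ independently and uniformly. For a fixed inequality, the summands are independent, have mean at least $2^{-j}/(2I)$, and lie in an interval of length $(3/2)^j$. By Hoeffding's inequality, it fails with probability at most $\exp\{-2^{9j}/(2\cdot9^jI^2)\}$. Since $4j\,9^jI^3\le288^j<2^{9j}$, the total failure probability is less than one. $\square$

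*Proof of Proposition B.1.* A round consists of $j$ blocks, so $N=jn$. Its seed is $u=(i,\sigma_1,\dots,\sigma_j)$, so $r_0=10j\le C\theta N$. Block $p$ uses the index $\iota_p(i)$ and the sign $\sigma_p$.

To specify the vectors $\pi$, consider the experiment in which the seed is uniform and the initial memory is independently drawn from $\Lambda(\cdot\mid x^-)$. In block $p$, take $\pi$ to be the conditional law of $\iota_p(i)$ given the observations in the earlier blocks of the round. This defines $\pi$ recursively as a function of $v^-$ and those observations.

We check that $\pi$ is admissible. By (B.4), for fixed observations and fixed successive memories, the likelihood of $i$ is proportional to a product $\prod_{p'<p}g_{p'}(\iota_{p'}(i))$ with factors in $[1/2,3/2]$. Summing over the memories gives a nonnegative combination of such products. Lemma B.2 therefore gives $\pi\ge1/(2I)$.

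Suppose that at the start of a block the memory has conditional law $\Lambda$, evaluated at the last $\ell$ source values, given the observations so far. The index has conditional law $\pi$ by definition, and the sign is fresh. By Section B.3, the block and the new memory have conditional law (B.2). So the same statement holds at the start of the next block. Induction proves (B.1).

Finally, summing the product of the $j$ target rules over the intermediate memories gives a target rule for the round. The source and adjustment factors involve no memory. This proves (a). $\square$

## Appendix C. The null models and proof of Theorem 3.2

### C.1 Construction

Fix $\nu\in(0,1/2)$. For Theorem 3.2 take $\nu=1/4$, and for Theorem 3.4 take the value in Assumption 3.3.

We first extract nearly fair bits from the target. Fix $y_0\in\mathcal Y$, and let the *parity* of a string of observations be the number of occurrences of $y_0$ in it, modulo two.

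Under $Q$, take a string of length $n_1$. Condition on its past and on all its entries except those at multiples of $\ell+1$. The remaining entries are then independent, and each takes every value with probability at least $\epsilon^{\ell+1}$. The bias of the parity is therefore at most $(1-2\epsilon^{\ell+1})^{\lfloor n_1/(\ell+1)\rfloor}$. Choose a constant $n_1$ such that each parity value has probability at most $2^{-1+\nu/4}$ given the past.

With $C$ as in Proposition B.1, put $k=\lfloor1/(Cn_1\theta)\rfloor$. Decrease $\theta_0$ so that $k>\max(32,4/\nu)$ and, for Theorem 3.4, $k\ge k_0$. Let $d$ be the largest power of two with $d^4\le m$. For large $m$ we have $m\le d^5$.

An *epoch* consists of $\lceil n_1k\log_2d/N\rceil$ rounds. Its length is at most $C_Q\log d$. The seeds of its rounds together form a string of

$$
r\le\log_2d+r_0
$$

bits, which we call the seed of the epoch. The parities of its first $k\log_2d$ disjoint strings of length $n_1$ encode an *address* $\mathbf a=(a_1,\dots,a_k)\in\{1,\dots,d\}^k$.

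A *key* consists of an initial seed and $k$ tables $F_1,\dots,F_k:\{1,\dots,d\}\to\{0,1\}^r$. Write

$$
F(\mathbf a)=F_1(a_1)\oplus\dots\oplus F_k(a_k),
$$

where $\oplus$ is addition modulo two. Define $P_{\mathrm{key}}$ by running the kernels $M_u$ from the initial values of $Q$, with initial memory drawn from $\Lambda(\cdot\mid x^-)$. The first epoch uses the initial seed. Each later epoch uses $F(\mathbf a)$, where $\mathbf a$ is the address of the preceding epoch.

**Lemma C.1.** *For all large $m$ and every key, $P_{\mathrm{key}}\in\mathcal N_m$, and all its conditional probabilities are at least $c_Q$.*

*Proof.* By Proposition B.1(a), the probability of $v_1^t$ is a product of two parts. One consists of the conditional probabilities of the pairs $(x_s,z_s)$, which involve no memory. The other is obtained by summing the target rules over the memories. Since the seeds are functions of earlier target values, this second part depends only on $(w_1^{t-1},y_t)$. The conditional law of $Y_{t+1}$ given $\bar V_t$ is a ratio of two such second parts. It thus depends only on $\bar W_t$, which proves (1.1).

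To generate the process it suffices to store:

- the position within the epoch and the current seed;
- the partial sum of table entries;
- the address coordinate being read and the running parity;
- the private memory, the observations in the current round, and the $\ell$ observations before it.

The tables are part of the transition kernel. The number of states is at most $C_Q\,4^r d\log d\le C_Qd^3\log d$, which is at most $m$ for large $m$. Given the state, the probability of the next observation belongs to a finite set of positive numbers that does not depend on $m$ or the key. $\square$

We also need a bound on address probabilities. Under $Q$, each address has probability at most $d^{-k+\nu k/4}$ given the past. By (B.1), the average law of an epoch over a uniform seed and a memory drawn from $\Lambda$ is $Q$. Hence, for each fixed seed, memory and $v^-$,

$$
\Pr(\text{address}=\mathbf a)\le\omega\, d^{-k},\qquad
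\omega=2|\mathcal H|\,2^rd^{\nu k/4}\le C_Qd^{1+\nu k/4}. \tag{C.1}
$$

This argument uses only (B.1) and nonnegativity of the kernels.

### C.2 Typical keys

**Lemma C.2.** *Let $L=\lfloor k\log d/(4\log|\mathcal V|)\rfloor$. There is $b>0$ such that, with probability tending to one over a uniform key, $P_{\mathrm{key}}\in\mathcal N_m(b)$ and*

$$
\limsup_{t\to\infty}\big\|P_{\mathrm{key}}(V_{t+1}^{t+L}\in\cdot)-Q(V_{t+1}^{t+L}\in\cdot)\big\|_{\mathrm{TV}}\le C_Qd^{-k/4}.
$$

*Proof.* At the boundaries between epochs, the triple $\Xi=(\text{seed},v^-,h)$ is a Markov chain with at most $C_Qd$ states. Call the system *ideal* when all seeds are instead drawn independently and uniformly. Its observations have law $Q$.

Fix $\Xi$. Let $\zeta$ consist of the last $L$ observations of the epoch and its final memory. For large $m$, $L$ is at least $\ell$ and at most the length of an epoch. Let $\mu(\mathbf a,\zeta)$ be the joint law of the address and $\zeta$, which does not depend on the tables.

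For uniform tables, the values $F(\mathbf a)$ are uniform and pairwise independent. For each $u'$ and $\zeta$, the sum

$$
\sum_{\mathbf a}\mu(\mathbf a,\zeta)\,\mathbf 1\{F(\mathbf a)=u'\}
$$

therefore has its ideal value as its mean, and has variance at most $2^{-r}\sum_{\mathbf a}\mu(\mathbf a,\zeta)^2$. By Cauchy–Schwarz and (C.1), the expected total variation distance between the actual and ideal laws of the next seed and $\zeta$ is at most

$$
\big(2^r|\mathcal V|^L|\mathcal H|\,\omega d^{-k}\big)^{1/2}\le C_Qd^{1-5k/16}.
$$

Sum over $\Xi$, apply Markov's inequality, and use $k>32$. With probability tending to one, the distance is at most $d^{-k/4}$ for every $\Xi$. Fix a key with this property.

The kernel of the last round is strictly positive, so every entry of the ideal transition matrix of $\Xi$ is at least $c_Q2^{-r}$, where we may take $c_Q\le1/4$. That matrix contracts total variation by a factor $1-c_Q$. For large $m$, the actual matrix contracts by a factor $1-c_Q/2$. Epochs have length at most $C_Q\log m$, so the required bound on $\beta(t)$ follows. With Lemma C.1, this gives $P_{\mathrm{key}}\in\mathcal N_m(b)$.

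Contraction also shows that the limiting distance between the actual and ideal laws of $\Xi$ is at most $d^{-k/4}/c_Q$. One further transition gives the bound $C_Qd^{-k/4}$ for the joint law of the seed and $\zeta$. Given this pair, the next epoch has the same law in both systems. Every late window of length $L$ lies within one epoch and the $L$ observations preceding it, which proves the claim. $\square$

Theorem 3.2 follows, since $k\ge c/\theta$ and $d\ge m^{1/5}$. $\square$

## Appendix D. Proof of Theorem 3.4 and its corollaries

### D.1 Parities with several output bits

**Lemma D.1.** *Suppose Assumption 3.3 holds, and fix $\eta\in(0,1/2)$. Draw uniform tables and $\lfloor d^{\nu k-1}\rfloor$ independent uniform addresses. In one experiment, label each address by $F(\mathbf a)$ with every bit flipped independently with probability $\eta$. In a second, use independent uniform labels. Circuits of size polynomial in $d$ distinguish the two experiments with advantage $o(1)$.*

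*Proof.* Suppose the advantage is at least $\tau>0$ for infinitely many $d$. Replace the $r$ label bits by fair coins one at a time. The tables for different bits are independent, so a circuit can simulate all bits but one itself. This gives advantage at least $\tau/r$ for the problem with a single label bit.

Put $g=\lceil\log d\rceil^3$ and $D=gkd$. Given an instance from Assumption 3.3, divide its coordinates into $g$ groups, each consisting of $k$ parts of size $d$. Assign a tuple to a group if, for every $i$, its $i$th coordinate lies in the $i$th part of that group.

A tuple is assigned to a given group with probability at least $(gk)^{-k}$. With probability tending to one, every group therefore receives at least $d^{\nu k-1}$ tuples. Given the assignments, the groups provide $g$ independent instances of the single-bit problem.

Run the distinguisher on each, and compare the acceptance frequency with the midpoint of its two possible means. Since $g(\tau/r)^2\to\infty$, the advantage tends to one. This contradicts Assumption 3.3. $\square$

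### D.2 The reduction

The seeds in $P_{\mathrm{key}}$ are noiseless parities, which is why it satisfies (1.1). We now show that it can be simulated from noisy ones.

The operator on functions of $u\in\{0,1\}^{r_0}$ that averages over independent bit flips of probability $\eta$ is invertible. Its inverse fixes constants, preserves averages over $u$, and tends to the identity as $\eta\to0$. The finitely many entries of the kernels $M_u$ are strictly positive. Hence, for some $\eta>0$ depending on $Q$ but not on $m$, there are probability kernels $\tilde M_u$ satisfying (B.1) and

$$
M_u=\mathbb E\,\tilde M_{u\oplus e},\qquad e\sim\mathrm{Bernoulli}(\eta)^{\otimes r_0}.
$$

It follows that $P_{\mathrm{key}}$ is also generated by flipping each seed bit with probability $\eta$ and using $\tilde M$ in place of $M$. With independent uniform seeds, $\tilde M$ generates $Q$. The bound (C.1) holds for $\tilde M$ as well.

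Given a list of labelled addresses from Lemma D.1, start with a uniform seed and a memory drawn from $\Lambda(\cdot\mid x^-)$. Generate each epoch as follows.

1. Let $\mu$ be the law of its address under $\tilde M$, given the current seed, memory and $v^-$.
2. Read unused entries of the list until one is accepted. An entry with address $\mathbf a$ is accepted with probability $\mu(\mathbf a)d^k/\omega$, which is at most one by (C.1).
3. Draw the epoch and its final memory from $\tilde M$, conditionally on the accepted address.
4. Use the accepted label as the next seed.

Suppose for the moment that the list is infinite. The accepted address has law $\mu$. Acceptance ignores the label, so the accepted label retains its conditional law given the address and the tables. With noisy parity labels, the simulated series therefore has law $\mathbb E_{\mathrm{key}}P_{\mathrm{key}}$. With uniform labels, it has law $Q$.

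An epoch uses $\omega$ entries on average. Choose the constant in Theorem 3.4 so that $c/\theta\le\nu k/20$. Then $K\le d^{\nu k/4}$, and

$$
K\omega\le C_Qd^{1+\nu k/2}=o(d^{\nu k-1}),
$$

because $\nu k>4$. By Markov's inequality, the finite list is exhausted with probability $o(1)$.

An epoch has length $O(\log d)$, so every distribution used above is a table of size polynomial in $d$. These tables do not involve the key and can be built into a circuit. Rounding their entries to $C_Q\log d$ bits changes the law of the output by $o(1)$.

Applying an efficient test to the simulated series thus gives a circuit of size polynomial in $d$. Lemmas D.1 and C.2 now yield

$$
Q(\text{reject})=\mathbb E_{\mathrm{key}}P_{\mathrm{key}}(\text{reject})+o(1)\le\sup_{P\in\mathcal N_m(b)}P(\text{reject})+o(1). \qquad\square
$$

### D.3 The corollaries

Parts (i) and (ii) of Corollary 3.5 follow from Theorem 3.1, since $m^2\log(Km)/K=o(K^{-1/2})$ and $\log m/\log K\to\gamma$. For part (iii), decrease $c$ so that $c/4\le\theta_0$. If $\theta\le c\gamma$, then $K\le m^{1/\gamma}\le m^{c/\theta}$, and Theorem 3.4 applies.

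For Corollary 3.6, take $\ell=1$, $\epsilon=1/(2|\mathcal V|)$ and $\alpha=1/4$. Fix $x_0\in\mathcal X$ and distinct $y_0,y_1\in\mathcal Y$. Let $q_X$ and $q_Z$ be uniform, and set

$$
q_Y(y\mid x,w)=|\mathcal Y|^{-1}+c\gamma\,\mathbf 1\{x=x_0\}\big(\mathbf 1\{y=y_0\}-\mathbf 1\{y=y_1\}\big).
$$

For small $c$, this defines a chain $Q\in\mathcal Q$ with $\theta=c\gamma$ to which Corollary 3.5(iii) applies.

Suppose an efficient forecaster satisfied (2.1) with $R=c\gamma K/(2C)$ along a subsequence, where $C$ is the constant in the power condition of Theorem 3.1. Along that subsequence, (2.2) would be an efficient test of level $1/4$, with power at least $3/4$ against $Q$ for large $K$. This contradicts Corollary 3.5(iii). $\square$
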